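# Sharp precision thresholds for the training of wide quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide quantum neural networks have exponentially small gradients, and tangent kernel theory suggests that this is only a problem of precision. We determine how much precision can buy. Consider a random network with $n$ qubits and $L$ parameters, a realizable target, and evaluations accurate to $b$ bits. We prove that the number of evaluations needed for training changes from polynomial to exponential at $L=\min\{b,n\}$. Each bit thus buys one trainable parameter, up to one parameter per qubit. Just past that point the optimal cost is $2^{L-n}$ up to polynomial factors, even with exact real evaluations. Gradient descent attains the threshold for $b\le n/2$, and an interpolation method attains it for all $b$. We also treat supervised learning with an arbitrary ansatz and arbitrary observables. Learning a random circuit of depth $d$ from random input states takes $2^{\Theta(d)}$ digits of exact expectation values, from logarithmic to linear depth.

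---

Quantum neural networks (QNNs) are parameterized circuits whose angles are adjusted by a classical optimizer. Large instances are hard both to run and to simulate, so our expectations about them rest on solvable models. The best known prediction of such models is the barren plateau: gradients of random circuits are exponentially small in the number $n$ of qubits [1].

It is less clear when small gradients actually prevent training. Liu *et al.* [2] used the quantum neural tangent kernel (QNTK) to predict an exponential decay of the training error in wide random networks. Their rate is exponentially small, but they observed that their expansion tolerates large learning rates. They left open whether training is possible when the number $L$ of parameters is far below $D=2^n$. Liu, Lin and Jiang [3] then argued that the plateau is a matter of precision and is not algorithmic. The rigorous convergence theory of Ref. [4] takes $L$ polynomially large in $D$.

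Lower bounds based on shot noise or statistical queries [5–9] do not settle the question, and neither does the plateau for learning scramblers [10]. They become empty once the evaluation error falls below the fluctuations of the loss. This restriction matters: simulations with exact values do cross some plateaus [9], and precise classical gradient descent can evade statistical query bounds [11].

In this article we locate the boundary of efficient training at every precision, with matching algorithms and lower bounds. The main step shows that, to any adaptive optimizer, a wide QNN looks like a product signal hidden in a Gaussian tensor. Precision removes measurement error, but it cannot remove this second source of noise, which belongs to the landscape itself.

We first define the model and state the threshold. We then solve the gradient descent dynamics below it and turn to supervised learning. All proofs are in the Supplemental Material.

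*Model.—* We use the layered ansatz of Ref. [2], with the frozen gates placed before the rotations:
$$U(\theta)=e^{i\theta_LX_L}W_L\cdots e^{i\theta_1X_1}W_1. \tag{1}$$
The $X_\ell$ are nonidentity Pauli strings, and the $W_\ell$ are drawn independently from a unitary 4-design. An error $2^{-C(n+L)}$ in the design is allowed, so for polynomial $L$ the $W_\ell$ can be local random circuits of polynomial depth [12]. The input $|\chi\rangle$ is Haar random. This includes a fixed input followed by Haar-random layers.

The target is the output at a uniformly random point $\theta^*\in[0,2\pi)^L$. The overlap, residual error and loss are
$$a(\theta)=\langle\chi|U(\theta^*)^\dagger U(\theta)|\chi\rangle,\qquad \varepsilon=|a|^2-1,\qquad \mathcal L=\tfrac12\varepsilon^2. \tag{2}$$
Zero loss is always attainable.

An *evaluation at precision* $b\in[0,\infty]$ returns $a(\theta)$ plus fresh complex Gaussian noise of variance $4^{-b}$. For $b=\infty$ it returns the exact value. Derivatives are included, since $\partial_\ell a(\theta)=a(\theta+\frac\pi2e_\ell)$. An *optimizer* is any adaptive, randomized procedure that sees the instance only through evaluations. Its computation is unrestricted.

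We count evaluations. On hardware, each would take about $4^b$ shots, so large $b$ describes idealized training and classical simulation.

*The precision threshold.—* Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Let $L_c=\min\{b,n\}$.*

*(a) If $L\le L_c+n/4$, some optimizer makes $\mathrm{poly}(n)\,2^{(L-L_c)_+}$ evaluations and reaches $|\varepsilon|\le n^{-4}$ with probability $1-o(1)$.*

*(b) For every $L$, an optimizer that makes $q$ evaluations reaches $|\varepsilon|\le1/2$ with probability at most*
$$C\min\Big\{\sqrt{N2^{\,n-L}},\ NL\,e^{-c(L-b)_+^2/L}\Big\}+CN^2(L/D)^{1/4},\qquad N=q+n. \tag{3}$$

Take $L$ polynomial in $n$. The cost is then polynomial for $L\le L_c$, and exponential for $L\ge L_c+\alpha n$ with any fixed $\alpha>0$. For $b\ge n$ the result is sharper. The cost is polynomial if and only if $L\le n+O(\log n)$, and the optimal number of evaluations is
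$$q_{\rm opt}=2^{\,L-n+O(\log n)}\qquad (n\le L\le 9n/8). \tag{4}$$
There is a barren plateau on both sides of the transition whenever $L$ is proportional to $n$.

The mechanism is the following. Put $\delta=\theta-\theta^*$. We prove, in total variation and for adaptive exact queries, that the landscape behaves as
$$a(\theta)=\prod_\ell\cos\delta_\ell+D^{-1/2}\times(\text{a Gaussian field}). \tag{5}$$
This is a spiked tensor model [13] of order $L$ with two-dimensional factors. Gaussian limits of QNNs at fixed arguments are known [14], as is convergence in total variation of a single output probability [15]. Here the optimizer may choose each query from all the digits of earlier answers, and for this we need pointwise bounds on densities.

At a typical point, the signal in Eq. (5) has size $2^{-L}$ and the field has size $2^{-n/2}$. The signal is therefore directly visible for $L<n/2$. Now set all angles equal to $t$ and extract the coefficient of $e^{iLt}$, which takes $L+1$ evaluations. The signal is still $2^{-L}$, while the field drops to $2^{-(n+L)/2}$. This doubles the accessible number of parameters. Part (b) shows that no other use of the digits moves the threshold further.

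*Gradient descent dynamics.—* Choose the learning rate $\eta=h/[2|a|^2(1-|a|^2)]$, which is exponentially large on the plateau. Gradient descent on $\mathcal L$ becomes
$$\theta_\ell\leftarrow\theta_\ell+h\,\mathrm{Re}\big[a(\theta+\tfrac\pi2e_\ell)/a(\theta)\big], \tag{6}$$
where both values are evaluated at precision $b$.

**Theorem 2.** *Fix $\alpha>0$. Let $L\le\min\{b,n/2\}-\alpha n$ and $0<h\le1/(2n^2)$. From any fixed starting point, with probability $1-o(1)$,*
$$|\varepsilon(t)|\le5L\,e^{-2ht}+2^{-\alpha n/2}\qquad\text{for all }t\le2^n. \tag{7}$$
*For $b=\infty$ and in continuous time $s=ht$, as $n,L\to\infty$,*
$$\frac1L\ln|a|^2\longrightarrow2\ln\frac{1+\sqrt{1-e^{-2s}}}2\quad\text{in probability.} \tag{8}$$

A large learning rate thus carries gradient descent across the plateau. By Theorem 1(b), its range is optimal to leading order whenever $b\le n/2$.

*Supervised learning with an arbitrary ansatz.—* So far the optimizer was limited to one loss and did not know the frozen gates. We now remove both restrictions.

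A teacher $U$ is drawn from a known ensemble. The learner has unlimited pairs $x=(\chi,U\chi)\in\mathbb C^{2D}$, with independent Haar-random unit vectors $\chi$. In one *comparison*, it selects a pair, a Hermitian matrix $A$ and a real number $t$, and learns exactly whether $\langle x,Ax\rangle\ge t$. Binary search gives any number of digits of any overlap $\langle U\chi|F|\chi\rangle$ and of any expectation value in $\chi$ or $U\chi$. This covers labels, losses, gradients and Fisher matrices for every ansatz.

Let $\kappa$ be the smallest number such that
$$\mathbb E|\mathrm{Tr}\,FU|^2\le\kappa,\qquad \mathbb E|\mathrm{Tr}\,FUGU|^2\le\kappa,\qquad \mathbb E|\mathrm{Tr}\,FUGU^\dagger|^2\le\kappa \tag{9}$$
for all $F,G$ of unit Hilbert–Schmidt norm, taken traceless in the third condition. A 2-design has $\kappa=1/D$.

**Theorem 3.** *Consider a learner that makes $Q$ adaptive comparisons. Let $P_U$ be the law of its transcript given $U$. Let $P_0$ be the law when every $U\chi$ is replaced by an independent Haar-random state. Then*
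$$\mathbb E_U\|P_U-P_0\|_{\rm TV}\le C(Q+n)^4\kappa^{1/10}. \tag{10}$$

Unlike the statistical query bounds of Refs. [6–8], Eq. (10) contains no tolerance. It has two consequences, derived in Section G.

1. Let $n$ be even, and let $U$ be a one-dimensional brickwork circuit of Haar-random gates with depth $C\log n\le d\le n$. Then $2^{\Theta(d)}$ comparisons are necessary and sufficient to learn $U$ with constant average fidelity.
2. Suppose $\kappa$ is superpolynomially small. Train any Pauli-rotation ansatz by exact gradient descent on labels $\langle\chi|U^\dagger OU|\chi\rangle$, with $O$ a Pauli string. If $\log(2+\eta)$ and the numbers of parameters, samples and steps are polynomial, the trained model has negligible correlation with the teacher on new inputs.

The second statement bears on the question of generalization raised in Ref. [2]. It holds even when the ansatz contains the teacher and the training error has been driven to zero.

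*Discussion.—* Barren plateaus of wide QNNs are of two kinds. Up to one parameter per qubit they are a problem of precision, as proposed in Ref. [3], and about $L$ bits suffice. Beyond that point the cost grows whatever the precision.

Our results have limits. They use Haar-random inputs, and the constant in Theorem 1 is specific to the overlap loss. We have not proved that exact gradient descent fails between $n/2$ and $n$. The exponents $1/4$ and $1/10$ are not optimized. It would be interesting to find the threshold for Pauli observables, and the analogue of Theorem 3 for inputs prepared by circuits of polynomial size.

**References**

[1] J. R. McClean *et al.*, Nat. Commun. **9**, 4812 (2018).
[2] J. Liu, K. Najafi, K. Sharma, F. Tacchino, L. Jiang, and A. Mezzacapo, arXiv:2203.16711.
[3] J. Liu, Z. Lin, and L. Jiang, arXiv:2206.09313.
[4] X. You, S. Chakrabarti, and X. Wu, arXiv:2205.12481.
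[5] A. Arrasmith *et al.*, Quantum **5**, 558 (2021).
[6] E. R. Anschuetz and B. T. Kiani, arXiv:2205.05786.
[7] A. Nietner, arXiv:2310.17716.
[8] C. Wadhwa and M. Doosti, arXiv:2310.02075.
[9] R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp, arXiv:2507.22054.
[10] Z. Holmes *et al.*, arXiv:2009.14808.
[11] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, NeurIPS (2021).
[12] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016); J. Haferkamp and N. Hunter-Jones, Phys. Rev. A **104**, 022417 (2021).
[13] E. Richard and A. Montanari, NeurIPS (2014).
[14] D. García-Martín, M. Larocca, and M. Cerezo, arXiv:2305.09957.
[15] A. Sen and N. Hunter-Jones, arXiv:2610.02125; S.-H. Hung, arXiv:2610.02135.
[16] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Ch. 5.
[17] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).
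[18] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
[19] D. Wierichs, J. Izaac, C. Wang, and C. Y.-Y. Lin, Quantum **6**, 677 (2022).
[20] A. De, I. Diakonikolas, and R. Servedio, CCC (2014); D. Kane, Ann. Probab. **45**, 1612 (2017).
[21] H.-Y. Huang *et al.*, *Learning shallow quantum circuits*, STOC (2024).

---

# Supplemental Material

Section A fixes conventions. Sections B–D establish the Gaussian description (5). Sections E and F prove Theorems 1 and 2, and Section G proves Theorem 3.

## A. Conventions and standard tools

We take $n$ large. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathrm{tr}=\mathrm{Tr}/D$. The standard Gaussian density in any dimension is $\varphi$. We use three known facts.

* **(T1)** If $f$ is $\lambda$-Lipschitz on $\mathrm U(D)$ for $\|\cdot\|_2$, then $\|f-\mathbb Ef\|_{L^4}\le C\lambda/\sqrt D$ under Haar measure [16].
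* **(T2)** Let $p$ be a centered quadratic polynomial in standard Gaussians, with variance at most $v$ and quadratic part of operator norm at most $\beta$. Then $\Pr(|p|>t)\le Ce^{-c\min\{t^2/v,\,t/\beta\}}$ [17].
* **(T3)** A real quadratic polynomial in Gaussians with variance $v>0$ satisfies $\Pr(|p|\le s\sqrt v)\le C\sqrt s$ [18].

## B. Path expansion and concentration of the kernels

Set $V_0=I$, $V_\ell=e^{i\theta^*_\ell X_\ell}W_\ell V_{\ell-1}$ and $Y_\ell=V_\ell^\dagger X_\ell V_\ell$. Then
$$U(\theta^*)^\dagger U(\theta)=e^{i\delta_LY_L}\cdots e^{i\delta_1Y_1}.$$
Index $(\mathbb C^2)^{\otimes L}$ by subsets $S\subseteq\{1,\dots,L\}$. Let $Y_S$ be the product of the $Y_\ell$ with $\ell\in S$, in decreasing order. Define
$$M(w)=\sum_Sw_S\,i^{|S|}Y_S,\qquad A(w)=\langle\chi|M(w)|\chi\rangle=\sum_Sw_SA_S.$$
With $v(\delta)=\bigotimes_\ell(\cos\delta_\ell,\sin\delta_\ell)$, we have $a(\theta)=A(v(\delta))$.

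Every derivative of $U(\theta^*)^\dagger U(\theta)$ is of the form $M(w)$. The next lemma is an analogue of the QNTK concentration in Ref. [2] for all linear combinations of these derivatives.

**Lemma 1.** *Fix $\theta^*$. For $L\le D$ and $\|w\|,\|w'\|\le1$,*
$$\begin{aligned}
&\text{(i)}&&\|\mathrm{tr}M(w)-w_\emptyset\|_{L^2}\le C\sqrt L/D,\\
&\text{(ii)}&&\|\mathrm{tr}\,M(w)^\dagger M(w')-\langle w,w'\rangle\|_{L^2}\le C\sqrt{L/D},\\
&\text{(iii)}&&\Big\|\mathrm{tr}\,M(w)M(w')-w_\emptyset w'_\emptyset+\sum_\ell w_{\{\ell\}}w'_{\{\ell\}}\Big\|_{L^2}\le C\sqrt{L/D},\\
&\text{(iv)}&&\mathbb E\,\mathrm{tr}\big(M(w)^\dagger M(w)\big)^2\le CL.
\end{aligned}$$

*Proof.* Each claim concerns the mean of a polynomial of degree at most four in every $Y_\ell$. Replacing $W_L,W_{L-1},\dots$ in turn by Haar unitaries preserves these means. The polynomials consist of $O(16^L)$ products of traces, so a design error $2^{-C(n+L)}$ changes their means by at most $D^{-2}$. We may therefore take the $Y_\ell$ to be independent Haar conjugates of a Pauli string. By polarization we may take $w'=w$ of unit norm.

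Such a $Y$ has mean zero, and its covariance is $D/(D^2-1)$ times the projection onto traceless matrices. Hence
$$\mathbb E\|\mathcal T(Y)\|^2\le(2/D)\|\mathcal T\|_{\rm HS}^2 \tag{S1}$$
for every linear map $\mathcal T$ into a Hilbert space.

For $T\subseteq\{\ell+1,\dots,L\}$ let $M^\ell_T=\sum_{S\subseteq\{1,\dots,\ell\}}w_{S\cup T}\,i^{|S|}Y_S$, and put $G_\ell=\sum_T(M_T^\ell)^\dagger M_T^\ell$. Then $G_0=I$, $G_L=M(w)^\dagger M(w)$, and
$$G_\ell-G_{\ell-1}=\sum_{T\subseteq\{\ell+1,\dots,L\}}i\,(M_T^{\ell-1})^\dagger\,Y_\ell\,M^{\ell-1}_{T\cup\{\ell\}}+\text{h.c.}$$
This is a martingale increment. As a linear map of $Y_\ell$, it has Hilbert–Schmidt norm at most $D\,\mathrm{tr}G_{\ell-1}$. Its normalized trace, as a functional of $Y_\ell$, has norm at most $\mathrm{tr}G_{\ell-1}$. By (S1),
$$\mathbb E(\mathrm{tr}G_\ell)^2\le(1+2/D)^\ell,\qquad \mathbb E\,\mathrm{tr}G_\ell^2\le\mathbb E\,\mathrm{tr}G_{\ell-1}^2+2\,\mathbb E(\mathrm{tr}G_{\ell-1})^2.$$
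These give (ii) and (iv). With $\nu(M)=\|M\|_2/\sqrt D$, they also give $\|\nu(M(u))\|_{L^4}\le C\|u\|$ for every $u$.

Next, group the sets $S$ by their largest element:
$$M(w)=H_L,\qquad H_\ell=w_\emptyset I+i\sum_{j\le\ell}Y_jM_j,\qquad M_j=M(w^{(j)}).$$
Here $M_j$ depends only on $Y_1,\dots,Y_{j-1}$. Also $w^{(j)}_\emptyset=w_{\{j\}}$ and $\sum_j\|w^{(j)}\|^2\le1$. By (T1), $\|\mathrm{tr}\,Y_jM_j\|_{L^4}\le C\|w^{(j)}\|/D$. Summing over $j$ proves (i), even in $L^4$.

Finally,
$$\mathrm{tr}H_\ell^2-\mathrm{tr}H_{\ell-1}^2=2i\,\mathrm{tr}(Y_\ell M_\ell H_{\ell-1})-\mathrm{tr}(Y_\ell M_\ell Y_\ell M_\ell).$$
Its conditional mean is $-[D^2(\mathrm{tr}M_\ell)^2-\mathrm{tr}M_\ell^2]/(D^2-1)$. By (i) in $L^4$, this is within $C\sqrt L\|w^{(\ell)}\|^2/D$ of $-w_{\{\ell\}}^2$ in $L^2$. By (T1), its conditional standard deviation is at most $CD^{-1/2}\nu(M_\ell)[\nu(M_\ell)+\nu(H_{\ell-1})]$, which has $L^2$ norm at most $C\|w^{(\ell)}\|/\sqrt D$. Summing over $\ell$ proves (iii). ∎

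## C. A local limit theorem for quadratic forms

The proof of the next lemma follows the classical method of exponential tilting.

**Lemma 2.** *Let $Z\in\mathbb R^m$ be a quadratic function of a standard Gaussian vector, with mean $\mu$ and covariance $\Sigma$. Suppose the quadratic part of $\zeta\cdot Z$ has operator norm at most $\beta\|\zeta\|$. Let $J\ge m$. Assume either that $Z$ has no linear part, or that it has an independent Gaussian summand with covariance at least $e^{-J}I$. If*
$$\omega=\beta J^{3/2}+\sqrt J\|\mu\|+J\|\Sigma-I\|\le c,$$
*then $Z$ has a continuous density, equal to $(1+O(\omega))\varphi(y)$ for $\|y\|^2\le J$.*

*Proof.* Standardizing $Z$ accounts for the last two terms of $\omega$ and changes $\beta$ and $J$ by constant factors. So let $\mu=0$ and $\Sigma=I$, and write
$$\zeta\cdot Z=\tfrac12(g^TBg-\mathrm{Tr}B)+f\cdot g,$$
with $B$ and $f$ linear in $\zeta$. For complex $\zeta$ with $\beta\|\zeta\|$ small, the function $\Phi(\zeta)=\mathbb Ee^{\zeta\cdot Z}$ satisfies
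$$\ln\Phi(\zeta)=-\tfrac12\mathrm{Tr}[\ln(I-B)+B]+\tfrac12f^T(I-B)^{-1}f=\tfrac12\zeta\cdot\zeta+O(\beta\|\zeta\|^3).$$
Fourier inversion under the law tilted by $e^{y\cdot Z}$ gives the density
$$p(y)=(2\pi)^{-m}\int e^{-(y+it)\cdot y}\,\Phi(y+it)\,dt.$$
Absolute convergence, and hence continuity, will follow from the bounds below.

For $\|t\|\le c_1/\beta$, the integrand is $\exp[-\|y\|^2/2-\|t\|^2/2+O(\beta J^{3/2}+\beta u^3)]$, where $u=(\|t\|-\sqrt m)_+$. For small $c_1$, the error in the exponent is at most $C+u^2/8$. A standard Gaussian $t$ has $\Pr(u>s)\le e^{-s^2/2}$. This region therefore contributes $(1+O(\beta J^{3/2}))\varphi(y)$.

For larger $t$, note that under the tilted law $g$ has covariance $I+O(\beta\sqrt J)$ and mean of norm $O(\sqrt J)$. The mean vanishes if there is no linear part. In standard coordinates for that law,
$$t\cdot Z=\text{const}+\sum_i(\tfrac12b_ig_i^2+f_ig_i),$$
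with variance at least $\|t\|^2/2$ and $b_i^2\le x:=C\beta^2\|t\|^2$. Thus
$$\frac{|\Phi(y+it)|}{\Phi(y)}=\prod_i(1+b_i^2)^{-1/4}e^{-f_i^2/(2+2b_i^2)}\le e^{-\|t\|^2/(4+4x)}\le e^{-c/\beta^2}.$$
Without a linear part, concavity of the logarithm also bounds the product by $(1+x)^{-c/\beta^2}$. With a Gaussian summand, it is also at most $\exp(-e^{-J}\|t\|^2/2)$.

Take the geometric mean of the two available bounds and integrate. Relative to $\varphi(y)$, the outer region contributes at most $e^{-c/\beta^2}[(C/\beta)^m+(Ce^J)^m]$. This is $O(\beta)$, because $\beta^{-2}$ exceeds a large multiple of $J^3$. ∎

## D. Gaussian equivalence under adaptive queries

**Lemma 3.** *Let $\xi$ be a real random vector and let $N\ge q$. Suppose that, for every fixed orthonormal frame $u_1,\dots,u_q$, the law of $(u_j\cdot\xi)_j$ dominates $(1-\omega)\varphi$ on the ball $\|y\|^2\le9N$. Then $q$ adaptive, exact linear queries distinguish $\xi$ from a standard Gaussian with advantage at most $\omega+e^{-N}$.*

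*Proof.* Fix the algorithm's randomness and orthonormalize its queries, padding if necessary. The transcript is the unique solution of $y_j=u_j(y_{<j})\cdot\xi$. For Gaussian $\xi$ it has density $\varphi$. It suffices to show that the true transcript law dominates $(1-\omega)\varphi$ on the ball.

If the frame $u(y)$ takes finitely many values, partition the ball according to that value. On each part, the hypothesis applies directly.

In general, round each $u_j$ to a finite net and orthonormalize again. This gives finite-valued adaptive strategies that converge uniformly to $u$. Let $B$ be a compact subset of the ball on which $u$ is continuous. If infinitely many of the rounded transcripts lie in $B$, any of their limit points in $B$ solves the original equations. So the true transcript lies in $B$ with probability at least $(1-\omega)\int_B\varphi$. Lusin's theorem extends this to all Borel subsets. ∎

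Define real coordinates $\xi$ by
$$A_\emptyset=1,\qquad A_{\{\ell\}}=\frac{i\xi_\ell}{\sqrt D},\qquad A_S=\frac{\xi_S+i\xi'_S}{\sqrt{2D}}\quad(|S|\ge2). \tag{S2}$$
The *Gaussian model* takes these coordinates to be independent and standard normal.

**Proposition 4.** *For each $\theta^*$, $q$ adaptive exact linear queries distinguish $\xi$ from the Gaussian model with advantage at most $CN^2(L/D)^{1/4}$, where $N=q+n$.*

*Proof.* We may assume that the bound is small and that $q$ is at most the dimension of $\xi$. We verify the hypothesis of Lemma 3.

An orthonormal frame consists of functionals $\sqrt{2D}\,\mathrm{Re}A(w_j)$ with the following properties: $w_{j,\emptyset}=0$, the entries $w_{j,\{\ell\}}$ are imaginary, and
$$\mathrm{Re}\Big(\langle w_j,w_k\rangle-\sum_\ell w_{j,\{\ell\}}w_{k,\{\ell\}}\Big)=\delta_{jk}.$$
In particular $\|w_j\|\le1$. Write $\chi=g/\|g\|$ with $g$ a standard complex Gaussian vector, and set
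$$Z_j=\langle g,B_jg\rangle,\qquad B_j=\frac{M(w_j)+M(w_j)^\dagger}{\sqrt{2D}},\qquad Z_0=\frac{\|g\|^2-D}{\sqrt D}.$$
Since $\chi$ is independent of $\|g\|$, the answers have the law of $(Z_1,\dots,Z_q)$ given $Z_0=0$.

Fix the frozen gates. The means of the $Z_j$ are $\mathrm{Tr}B_j$, and their covariances are $\mathrm{Tr}B_jB_k$. The covariance of $Z_j$ with $Z_0$ is $\mathrm{Tr}B_j/\sqrt D$. Averaging over the gates, Lemma 1 bounds the parameters of Lemma 2 for the vector $(Z_0,\dots,Z_q)$:
$$\mathbb E\|\mu\|\le C\sqrt{qL/D},\qquad \mathbb E\|\Sigma-I\|\le Cq\sqrt{L/D},\qquad \mathbb E\beta\le C\sqrt q\,(L/D)^{1/4}.$$
The last bound uses $\|M\|^4\le D\,\mathrm{tr}(M^\dagger M)^2$.

Apply Lemma 2 with $J=9N$ to this vector and to $Z_0$ alone. The conditional law dominates $(1-C\omega)\varphi$ on the ball, a statement that is trivial when $\omega$ is not small. Now average over the gates, using $\mathbb E\omega\le CN^2(L/D)^{1/4}$. ∎

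## E. Lower bounds: proof of Theorem 1(b)

We may assume $N^8L\le D$. The $q$ evaluations, together with an exact evaluation at the output $\hat\theta$, amount to $2(q+1)$ real linear queries. By Proposition 4 we may work in the Gaussian model.

Let $a_0$ be the *null landscape*, in which all coefficients $A_S$, including those with $|S|\le1$, are independent complex Gaussians of variance $1/D$. We have $v(\theta-\theta^*)=\mathcal Rv(\theta)$, where $\mathcal R$ is a tensor product of plane rotations. Hence $a_0$ is independent of $\theta^*$. Moreover,
$$\mathbb E_{\theta^*}|(\mathcal Ru)_S|^2=2^{-L}\|u\|^2\qquad\text{for all }u\text{ and }S. \tag{S3}$$
In the null landscape, the orthonormalized exact answers $y$ are standard normal, and $2D|a_0(\hat\theta)|^2\le\|y\|^2$. Therefore
$$\Pr\big(|a_0(\hat\theta)|\ge1/4\big)\le CN/D. \tag{S4}$$

**The bound valid at every precision.** Regard $\sqrt{2D}\,\mathcal R^T(A_S)_S$ as a real vector. It is standard normal in the null landscape, and the optimizer queries it linearly without knowing $\theta^*$.

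Fix a real orthonormal frame $(u_j)$ of size at most $2N$. Given $\theta^*$, the answers in the Gaussian model are normal, with mean and covariance satisfying
$$\mu_j=\sqrt{2D}\,\mathrm{Re}(\mathcal Ru_j)_\emptyset,\qquad \|\Sigma-I\|\le\gamma:=\sum_j\sum_{|S|\le1}|(\mathcal Ru_j)_S|^2.$$
Suppose $\gamma\le1/2$ and $\|\mu\|\le1$. For $\|y\|^2\le CN$, their density is then at least
$$\varphi(y)\exp\big(-|\mu\cdot y|-\|\mu\|^2-CN\gamma\big).$$
By (S3), both $\mathbb E(\mu\cdot y)^2$ and $\mathbb E\|\mu\|^2$ are at most $CND2^{-L}$. So is $N\,\mathbb E\gamma\le CN^2L2^{-L}$. After averaging over $\theta^*$, the law therefore dominates $(1-C\sqrt{ND2^{-L}})\varphi$ on the ball. Lemma 3 and (S4) give the first bound in Eq. (3).

**The bound at finite precision.** Couple $a$ and $a_0$ so that their coefficients agree for $|S|\ge2$. Except with probability $CLe^{-cD}$,
$$|a(\theta)-a_0(\theta)|\le2H(\theta)\quad\text{for all }\theta,\qquad H(\theta)=\sum_{|S|\le1}|v_S(\theta-\theta^*)|.$$
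Run the optimizer on both landscapes. While the transcripts agree, the next noisy answers can be coupled to agree except with probability $\min\{1,C2^bH(\theta)\}$.

In the null run, each query point is independent of $\theta^*$. For a uniform angle, $\mathbb E\log_2|\cos\delta|=-1$, so $\mathbb E|\cos\delta|^s\le2^{-s+Cs^2}$ for $0\le s\le1$. The same holds for the sine. Hence
$$\mathbb E\min\{1,C2^bH\}\le CL\,2^{-s(L-b)+CLs^2}.$$
Optimizing over $s$ gives $CLe^{-c(L-b)_+^2/L}$. This expression also bounds $\Pr(2H(\hat\theta)\ge1/4)$ in the null run. A union bound and (S4) complete the proof. ∎

## F. Algorithms: proofs of Theorems 1(a) and 2

**A uniform noise bound.** Let $L\le2n$. Fix a set $I$ of $k$ indices and put $m=L-k$. Consider the unit vectors
$$w=\bigotimes_{\ell\in I}(\cos\delta_\ell,\sin\delta_\ell)\otimes\bigotimes_{\ell\notin I}\frac{(1,-i)}{\sqrt2}.$$
Suppose $k\le n/3$, or $k=L\le n/2$. We claim that, except with probability $e^{-cn}$,
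$$|A(w)-w_\emptyset|\le\tau:=n^2/\sqrt D\qquad\text{for all }\theta_I. \tag{S5}$$

These vectors lie in a fixed space of dimension $2^k$. Sum Lemma 1(i) over an orthonormal basis of that space and apply Markov's inequality. This gives $|\mathrm{tr}M(w)-w_\emptyset|\le D^{-1/2}$ for all such $w$, except with probability $C2^kL/D$. In the same way, Lemma 1(ii) gives $\|M(w)\|_2^2\le2D$, except with probability $C4^kL/D$. When $k=L$ this second step is unnecessary, because $M(w)$ is unitary.

Fix such gates. By (T2), for each $w$ the quantity $|A(w)-\mathrm{tr}M(w)|$ exceeds $\tau/4$ with probability at most $e^{-cn^2}$. The function $A(w)-w_\emptyset$ is multilinear in the $k$ real unit vectors. Its supremum is therefore at most twice its maximum over a grid of $(CL)^k$ points. A union bound proves (S5).

**Proof of Theorem 1(a).** We use trigonometric interpolation, as in general parameter-shift rules [19]. Set
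$$m=\min\{L-1,\ \lfloor b\rfloor,\ \lfloor n-16\log_2n\rfloor\},\qquad k=L-m\le(L-L_c)_++O(\log n).$$
Set all angles outside $I$ equal to $t$. The frequencies of $a$ in $t$ are $-m,-m+2,\dots,m$, and the top coefficient is
$$a_+(\theta_I)=\frac1{m+1}\sum_{j=0}^me^{-imt_j}a(\theta_I,t_j),\qquad t_j=\frac{\pi j}{m+1}.$$
Since $(\cos\delta,\sin\delta)=\frac12e^{i\delta}(1,-i)+\frac12e^{-i\delta}(1,i)$, we have $|a_+|=2^{-m/2}|A(w)|$. By (S5),
$$\Big|\,2^m|a_+(\theta_I)|-\prod_{\ell\in I}|\cos\delta_\ell|\,\Big|\le2^{m/2}\tau\le n^{-6}.$$

Evaluate $a_+$ on $\{0,\pi/2\}^I$, averaging $n^{16}$ repetitions of each evaluation. These $2^k$ values determine $a_+$ everywhere, and the interpolation coefficients $v(\theta_I)$ form a unit vector. The measurement error at each $\theta_I$ is therefore Gaussian with variance at most $4^{-b}n^{-16}$. By the same grid argument, it is uniformly at most $2^{-b}n^{-7}$, except with probability $e^{-cn}$.

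A maximizer of the estimated $|a_+|$ then has $|\cos\delta_\ell|\ge1-4n^{-6}$ for all $\ell\in I$. Cover the indices by at most $L$ sets $I$. Since $\|e^{i\delta X}-I\|\le|\delta|$ and shifts by $\pi$ only change a sign, the resulting point has $|\varepsilon|\le(\sum_\ell|\delta_\ell|)^2$, with each $\delta_\ell$ reduced modulo $\pi$. Taking the sets disjoint except for the last one does not affect the argument, and the bounds above give $\sum_\ell|\delta_\ell|\le Cn^{-2}$. Lowering $\lfloor n-16\log_2n\rfloor$ by a fixed constant in the definition of $m$ makes this at most $n^{-2}$, at a constant factor in cost. The number of evaluations is $\mathrm{poly}(n)2^k$. ∎

For $b=\infty$, the phase of $a$ is not needed. The coefficient of $e^{2imt}$ in $|a|^2$ is $a_+\overline{a_-}$, where the bottom coefficient $a_-$ obeys the same estimate. It is determined by $3^k(2m+1)$ values of $|a|^2$. The threshold $L=n$ therefore also holds for optimizers that see only the loss.

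**Proof of Theorem 2.** Reduce each $\delta_\ell$ modulo $\pi$ to $[-\pi/2,\pi/2]$. With probability $1-o(1)$, the starting point satisfies
$$\max_\ell|\tan\delta_\ell|\le n^2,\qquad \prod_\ell\cos\delta_\ell\ge2^{-L-\alpha n/4}. \tag{S6}$$
The first inequality is a union bound, and the second follows from Chebyshev's inequality.

Apply (S5) with $k=L$, together with a Gaussian tail bound. With probability $1-o(1)$, every evaluation in the first $2^n$ steps is within $2n^22^{-L-\alpha n}$ of its signal part. While (S6) holds up to a factor two in the product, Eq. (6) reads
$$\delta_\ell\leftarrow\delta_\ell-h\tan\delta_\ell+h\,r_\ell,\qquad |r_\ell|\le\rho:=2^{-\alpha n/2}.$$
The choice of $h$ gives $h|\delta_\ell|\le h|\tan\delta_\ell|\le|\delta_\ell|$. Hence
$$|\delta_\ell(t+1)|\le(1-h)|\delta_\ell(t)|+h\rho.$$
In particular $|\delta_\ell(t)|\le\max\{|\delta_\ell(0)|,\rho\}$, so the required bounds persist. It follows that $|\delta_\ell(t)|\le\frac\pi2e^{-ht}+\rho$. Since $|\varepsilon|\le\sum_\ell\delta_\ell^2+2\tau$, Eq. (7) follows.

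In continuous time, the equation $\dot\delta=-\tan\delta$ contracts at rate at least one. Each coordinate thus stays within $\rho$ of the solution $\sin\delta(s)=e^{-s}\sin\delta(0)$. Equation (8) follows from the law of large numbers and the identity
$$\mathbb E\ln(1-x\sin^2\delta)=2\ln\frac{1+\sqrt{1-x}}2.\qquad ∎$$

## G. Supervised learning: proof of Theorem 3

### 1. Reduction to a fixed event

Summing the first condition in Eq. (9) over a basis gives $\kappa\ge1/D$. We may assume that the learner is deterministic, that $Q\ge n$, and that $Q^4\kappa^{1/10}$ is small. We will prove
$$\mathbb E_U\big(P_0(E)-P_U(E)\big)_+\le CQ^3\kappa^{1/10}P_0(E)+Ce^{-4Q} \tag{S7}$$
for every event $E$ that prescribes the outcomes of $Q$ fixed comparisons on one pair.

This suffices. Each of the at most $2^Q$ transcripts is an intersection of at most $Q$ such events, on pairs that are independent given $U$. Apply
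$$\prod_jp_j-\prod_jp'_j\le\sum_j(p_j-p'_j)_+\prod_{i\ne j}p_i$$
and sum over transcripts to obtain Eq. (10).

Rescale both halves of $x=(x_1,x_2)$ to have squared norm $D$. Then $E$ has the form $\{p_j\ge0\text{ for all }j\}$, possibly with strict inequalities, where $p_j=\langle x,A_jx\rangle-t_j$. We discard constant comparisons and absorb multiples of the block identities into $t_j$. We may thus assume that $\|A_j\|_2=1$ and that both diagonal blocks of $A_j$ are traceless. Set
$$s=e^{-20Q},\qquad\sigma=s^3,\qquad r=\kappa^{-1/5}/Q,\qquad k=250\,rQ^2.$$

### 2. Removing large eigenvalues

Lemma 2 does not apply directly, because combinations of the $A_j$ may have low rank. We isolate the responsible directions, in the spirit of regularity lemmas for Gaussian polynomials [20].

For a subspace $R\subseteq\mathbb C^D$, let $\mathcal V_R$ be the space of Hermitian matrices supported on $R^\perp\oplus R^\perp$ with traceless diagonal blocks. Let $B_j$ be the orthogonal projection of $A_j$ onto $\mathcal V_R$. Put $B(\zeta)=\sum_j\zeta_jB_j$ and $\Gamma_R=(\mathrm{Tr}B_iB_j)_{ij}+\sigma^2I$. We claim that some $R$ with $\dim R\le k$ satisfies
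$$\|B(\zeta)\|^2\le r^{-1}\zeta^T\Gamma_R\,\zeta\qquad\text{for all }\zeta. \tag{S8}$$

Start with $R=0$. If (S8) fails, choose $\zeta$ with $\zeta^T\Gamma_R\zeta=1$ and a unit eigenvector $f$ of $B(\zeta)$ whose squared eigenvalue exceeds $1/r$. Add both halves of $f$ to $R$. The new space $\mathcal V_R$ is contained in the old one and is orthogonal to $ff^\dagger$. So $\Gamma_R$ decreases as a quadratic form, and its value at $\zeta$ drops by at least $1/r$. Its determinant is therefore multiplied by at most $1-1/r$.

The determinant always lies in $[\sigma^{2Q},(1+\sigma^2)^Q]$. The process thus stops within $rQ\ln(1+\sigma^{-2})$ steps, which proves the claim.

Let $P$ project onto $R\oplus R$. Put $x_R=Px$, $u=x-x_R$ and $f_j=(I-P)A_jx_R$. The norms of the two halves of $u$ are determined by $x_R$. Hence, for suitable functions $h_j$,
$$p_j=h_j(x_R)+\langle u,B_ju\rangle+2\,\mathrm{Re}\langle f_j,u\rangle.$$

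### 3. Smoothing

We first show that
$$P_0(|p_j|\le2s)\le Cs^{1/4}+Ce^{-cD}. \tag{S9}$$
Write $p_j=p'+2\,\mathrm{Re}\,p''$ with $p''=\langle x_1,A_j^{12}x_2\rangle$. Averaging over the phase of $x_1$ bounds the conditional probability by $C\sqrt{s/\max\{|p'|,|p''|\}}$.

Some block of $A_j$ has Hilbert–Schmidt norm at least $1/2$. Represent $x_1,x_2$ as rescaled Gaussian vectors $g,g'$. If the block is off-diagonal, apply (T3) to $\mathrm{Re}\langle g,A_j^{12}g'\rangle$. If it is $A_j^{11}$, fix $x_2$ and apply (T3) to $\|g\|^2p'/D$, whose variance is at least $1/4$ by tracelessness. The case of $A_j^{22}$ is symmetric. In every case, $\max\{|p'|,|p''|\}\le\sqrt s$ has probability at most $Cs^{1/4}+Ce^{-cD}$. This gives (S9).

Now take $x=(g,g')$ in the null model and $x=(g,Ug)$ in the teacher model. With independent standard normal variables $\xi_j,\xi_0,\xi_0'$, define
$$Z_j=\langle u,B_ju\rangle+2\,\mathrm{Re}\langle f_j,u\rangle+\sigma\xi_j,\qquad Z_0=\frac{\|g\|^2-D+\sigma\xi_0}{\sqrt D}.$$
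Define $Z_0'$ in the same way from $g'$ and $\xi_0'$. Let $\tilde P_U$ be the teacher model conditioned on $Z_0=0$. Let $\tilde P_0$ be the null model conditioned on $Z_0=Z_0'=0$.

Rescaling the halves of $x$ recovers the original laws. Except with probability $s$, the squared norms are within $\sqrt\sigma$ of $D$ and all $|\sigma\xi_j|\le\sqrt\sigma$. In that case $h_j(x_R)+Z_j$ is within $s$ of the value of $p_j$ at the rescaled point. For $E'=\{h_j(x_R)+Z_j>s\text{ for all }j\}$, Eq. (S9) therefore gives
$$P_0(E)-P_U(E)\le\tilde P_0(E')-\tilde P_U(E')+Ce^{-4Q}. \tag{S10}$$

### 4. Comparison of densities

In the unconditioned null model, given $x_R$, the vector $Z=(Z_1,\dots,Z_Q)$ is centered. It is uncorrelated with $Z_0$ and $Z_0'$, and its covariance is at least $\Gamma_R$.

Standardize $Z$ by a linear map that depends only on $x_R$, and keep the same notation. For unit $\zeta$ we now have $\|B(\zeta)\|_2\le1$ and $\|f(\zeta)\|\le1$, where $f(\zeta)=\sum_j\zeta_jf_j$. By (S8), $\|B(\zeta)\|\le r^{-1/2}$.

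Let $\mathcal T=\{\|x_R\|^2\le C_0k,\ \|Z\|^2\le C_0Q\}$. Conditioning increases null probabilities by at most $CD/\sigma^2=e^{O(Q)}$. So (T2) and a net in $\zeta$ give $\tilde P_0(\mathcal T^c)\le e^{-4Q}$ for large $C_0$. For $\|x_R\|^2\le C_0k$, the added Gaussian noise still has covariance at least $e^{-CQ}I$.

In the unconditioned teacher model, $x$ has covariance $I+\Delta$, where $\Delta=\begin{pmatrix}0&U^\dagger\\U&0\end{pmatrix}$. For fixed $x_R$, define
$$\begin{aligned}\rho^2={}&\|P\Delta P\|_2^2+\sum_j\big(\|B_j\Delta P\|_2^2+\|P\Delta f_j\|^2+|\mathrm{Tr}B_j\Delta|^2\big)\\&+\sum_{i,j}\big(|\mathrm{Tr}B_iB_j\Delta|^2+|\langle f_i,\Delta f_j\rangle|^2+|\mathrm{Tr}B_i\Delta B_j\Delta|^2\big).\end{aligned}$$
The first condition in Eq. (9) gives $\mathbb E|\mathrm{Tr}F\Delta|^2\le2\kappa\|F\|_2^2$, and hence $\mathbb E\|F\Delta G\|_2^2\le2\kappa\|F\|_2^2\|G\|_2^2$. This controls all terms but the last. Expanded in blocks, the last trace is a sum of four traces covered by the other two conditions. Thus
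$$\mathbb E_U\rho^2\le Ck^2\kappa. \tag{S11}$$

Suppose $k\rho$ is small, and put $T=P\Delta P$. The density of $x_R$ is $1+O(k\rho)$ times its null density. Given $x_R$, the vector $u$ is Gaussian with mean and covariance
$$\bar u=(I-P)\Delta P(I+T)^{-1}x_R,\qquad \Omega=(I-P)(I+\Delta-\Lambda)(I-P),$$
where $\Lambda=\Delta P(I+T)^{-1}P\Delta$.

Let $B=B(\zeta)$ and $f=f(\zeta)$ for a unit vector $\zeta$. The definition of $\rho$ gives
$$\|B\Lambda\|_2+\|\Lambda f\|\le C\rho,\qquad \|B\bar u\|+|\langle f,\bar u\rangle|+|\mathrm{Tr}B\Lambda|\le C\sqrt k\,\rho.$$
Also $\|\bar u\|\le C\sqrt k$. Consequently
$$\mathbb E[\zeta\cdot Z]=\mathrm{Tr}B\Omega+\langle\bar u,B\bar u\rangle+2\,\mathrm{Re}\langle f,\bar u\rangle=O(k\rho),$$
$$\mathrm{Var}[\zeta\cdot Z]=\mathrm{Tr}(B\Omega)^2+2\langle f+B\bar u,\Omega(f+B\bar u)\rangle+(\text{noise variance})=1+O(\sqrt k\,\rho).$$
The variable $Z_0$ has mean $O(k/\sqrt D)$ and variance $1+O(k/D)$. Its covariance with $\zeta\cdot Z$ is $\mathrm{Tr}(B\Omega)/\sqrt D$. All quadratic parts have norm at most $Cr^{-1/2}$.

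Apply Lemma 2 with $J=CQ$ three times: to $(Z,Z_0)$ in the teacher model, to $(Z,Z_0,Z_0')$ in the null model, and to $Z_0$ alone. On $\mathcal T$, the densities of $(x_R,Z)$ under $\tilde P_U$ and $\tilde P_0$ then satisfy
$$\tilde p_U\ge(1-\omega)\,\tilde p_0,\qquad \omega=C\sqrt Q\,k\,(\rho+D^{-1/2})+CQ^{3/2}r^{-1/2}.$$
If our smallness assumptions fail, then $\omega\ge1$ and the corresponding inequality of measures is trivial. By (S11), $\mathbb E_U\omega\le CQ^3\kappa^{1/10}$ for each $x_R$. Integrating over $E'\cap\mathcal T$ and using (S10) proves (S7), and with it Theorem 3. ∎

### 5. Consequences

**Values of $\kappa$.** For a 2-design, Schur orthogonality bounds the three expectations in Eq. (9) by $1/D$, $1/\binom D2$ and $1/(D^2-1)$. So $\kappa=1/D$.

For a brickwork circuit, condition on all but one complete layer $U_1$. This layer acts irreducibly, and $U_1\otimes U_1$ splits into inequivalent irreducible representations of dimension at least $6^{n/2}$. The first two expectations are therefore at most $1/D$. The second moment operator of the circuit is within $Ce^{-cd}$ of its Haar value in operator norm [12], which controls the third. Hence $\kappa\le Ce^{-c\min\{d,n\}}$.

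**Learning brickwork circuits.** Under $P_0$, the learner's output $\hat U$ is independent of $U$, so $\mathbb E|\mathrm{tr}\,\hat U^\dagger U|^2\le\kappa/D$. Theorem 3 then gives the lower bound $2^{\Omega(d)}$.

For the upper bound, we learn $U^\dagger OU$ for each single-qubit Pauli $O$, as in Ref. [21]. There are $2^{O(d)}$ nonidentity Pauli strings $X$ in its light cone. For each of them,
$$(D+1)\,\langle\chi|X|\chi\rangle\,\langle\chi|U^\dagger OU|\chi\rangle$$
has mean $\mathrm{tr}(XU^\dagger OU)$ and bounded variance. Reading $O(n)$ digits per value, $2^{O(d)}\mathrm{poly}(n)$ comparisons thus determine every $U^\dagger OU$ to inverse polynomial accuracy in the norm $\nu$.

For any unitary $\hat U$ consistent with these estimates, $\hat UU^\dagger$ nearly commutes with all single-qubit Paulis. It therefore nearly commutes with all Pauli strings, and averaging over them shows that it is close to a scalar.

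**Exact gradient descent.** With $M$ samples, the gradient of the squared loss is $CML$-Lipschitz and is computed from $O(ML)$ bounded expectation values. Reading $p$ digits of each changes the iterate after $T$ steps by at most $(1+C\eta ML)^T2^{-p}$. Exact gradient descent is therefore reproduced to accuracy $2^{-n}$ by $\mathrm{poly}(n,M,L,T,\log(2+\eta))$ comparisons.

On a fresh Haar-random input, the correlation between the trained observable $\hat O$ and the label is $\mathrm{tr}(\hat O\,U^\dagger OU)$. Under $P_0$ its mean square is at most $\kappa$, by Eq. (9). Theorem 3 transfers this bound to the actual training run, up to a negligible error.
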